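# Linear Coverage for Bisimulation Metrics via Transport Rerouting: A Sharp Tower Height and a Ruzsa–Szemerédi Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted bisimulation iteration updates a covered set of state pairs and holds all other pairs at an upper bound. We ask how many pairs it must cover before the values it computes are accurate. We answer this for $n$-state MDPs whose transition probabilities are at most $K/n$.

When $K>1$, the discount and the number of actions are fixed, linearly many pairs suffice. With $u(\varepsilon)$ random partners per state, every covered value is within $\varepsilon$ of the bisimulation metric, and one further backup gives that accuracy at any other pair. The optimal number of pairs per state is a tower of twos of height
$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},$$
and the constant $2$ does not depend on the fixed parameters. The lower bound holds for Markov chains, for a single query pair, and for covered sets chosen with knowledge of the metric. The same height governs the number of clusters of diameter $\varepsilon$ needed to partition the states.

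When the number of actions is unrestricted, the required coverage is governed by the density of Ruzsa–Szemerédi graphs. It is then super-linear in the worst case, but always $o(n^2)$.

## 1 Introduction

An agent may safely merge two states once it knows that their bisimulation distance is small (Ferns, Panangaden and Precup 2004). Knowing this takes an upper bound on the distance. That bound rests on bounds for pairs of successor states, which rest on further pairs, and the standard iteration ends up maintaining all $\binom n2$ of them.

Shihab and Mondal (2026) propose to maintain only a *covered set* $\mathcal C$. Their *upper arm* holds every other pair at the diameter bound, and their *lower arm* holds it at the reward difference. They show that the stored table errs by exactly the largest gap on a frozen pair. For the pairs that are actually computed, their guarantee is the discount times that gap, which need not improve until the last pair is covered.

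This leaves a basic question. **How large must the covered set be for the computed values to be right?**

For deterministic dynamics every pair can be necessary. If all states loop with zero reward, the metric vanishes, yet a backup at an uncovered pair reads only its own frozen value. Stochastic dynamics look worse, because each pair has many more successors. But the Wasserstein term is a minimum over couplings, so it can steer around uncovered pairs. The question is whether one sparse set can carry a nearly optimal coupling for every backup at once.

Our contributions concern MDPs with transition probabilities at most $K/n$. Write $\ell(\varepsilon)=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

- We prove a sharp regularity lemma. The worst-case number of clusters of diameter $\varepsilon$ is a tower of height $(2+o(1))\ell(\varepsilon)$ (Theorem 1). Contraction alone gives a height of order $\ln(1/\varepsilon)$.
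- We show that one random set of $O_\varepsilon(n)$ pairs makes the upper arm $\varepsilon$-accurate for all such MDPs with a given number of actions (Theorem 2).
- We prove a matching lower bound on the number of pairs per state, for every way of choosing them (Theorem 3 and Corollary 4).
- We bound the coverage for unrestricted action sets from both sides by the Ruzsa–Szemerédi function (Theorem 5 and Corollary 6).
- We show that the lower arm has no such guarantee. With a fixed number of actions and $o(n^2)$ covered pairs, it asymptotically never passes the second value iterate (Proposition 7).

## 2 Setup and Related Work

An MDP has states $\mathcal S$ with $|\mathcal S|=n\ge2$, a finite action set $\mathcal A$, a kernel $P$, rewards in $[0,1]$ and a discount $\gamma\in(0,1)$. Put $U=1/(1-\gamma)$. A *table* is a symmetric nonnegative function on $\mathcal S\times\mathcal S$ with zero diagonal. For a table $f$, let $W^f(\mu,\nu)$ be the least expected $f$-cost of a coupling of $\mu$ and $\nu$, and let
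$$Tf(x,x')=\max_{a}\Big[|R(x,a)-R(x',a)|+\gamma W^f\big(P(\cdot|x,a),P(\cdot|x',a)\big)\Big].$$
For $c\ge0$, the inequality $f\le g+c$ implies $Tf\le Tg+\gamma c$. The bisimulation metric $d$ is the unique fixed point of $T$. It is a pseudometric with $d_R\le d\le U$, where $d_R=T0$.

Let $\mathcal C$ be a set of unordered pairs of distinct states. The upper arm $\hat d^+$ is the unique table that equals $T\hat d^+$ on $\mathcal C$ and $U$ on the other off-diagonal pairs. The lower arm $\hat d^-$ is defined in the same way, with $d_R$ in place of $U$. Shihab and Mondal show that $d_R\le\hat d^-\le d\le\hat d^+\le U$. It follows that
$$\hat d^-\le T\hat d^-\le d\le T\hat d^+\le \hat d^+. \tag{1}$$

We call $\mathcal C$ **$\varepsilon$-sufficient at a pair $q$** if $T\hat d^+(q)\le d(q)+\varepsilon$. For a covered pair this concerns the stored value. For any other pair it concerns the result of one backup. We call $\mathcal C$ **$\varepsilon$-sufficient** if this holds at every pair, and write $\operatorname{cov}_\varepsilon(M)$ for the least size of such a set in the MDP $M$.

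Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. The tower height $\log^*x$ is the least $k$ with $\operatorname{tow}(k)\ge x$.

The closest work is that of Shihab and Mondal (2026), who introduce the two arms and the uniform exploration that we analyze. They use exploration to reach full coverage eventually. Bacci et al. (2017) compute exact distances on the fly by exploring the pairs that candidate couplings reach, with no sub-quadratic bound on their number. Comanici, Panangaden and Precup (2012) and Ruan et al. (2015) compute the metric on successively refined partitions. We use a rounded refinement of this kind, and our contribution there is its exact rate.

Our techniques come from extremal combinatorics. The entropy increment follows Tao (2006) and Fox (2011). Forcing a tower through exponentially growing levels goes back to Gowers (1997). Goel, Kapralov and Khanna (2012) introduced matching covers and related them to the graphs of Ruzsa and Szemerédi (1978). Lemma 11 is a version of their theorem, in the hitting-set form used by Assadi et al. (2023). The top of our lower-bound construction uses the known decomposition of the hypercube into large induced matchings (see Fox, Huang and Sudakov 2017).

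## 3 Algorithm: the Upper Arm under Uniform Exploration

Algorithm 1 is the upper arm of Shihab and Mondal with their exploration step, followed by a backup at query time. It uses neither an embedding nor an index.

> **Algorithm 1** (Upper arm on a random covered set)
>
> **Input:** an MDP, a partner count $u$ and a sweep count $E$.
> 1. For each state $x$, draw $u$ independent uniform states $y\ne x$ and add the pairs $\{x,y\}$ to $\mathcal C$.
> 2. Set $f=U$ off the diagonal, storing only the covered entries.
> 3. Repeat $E$ times: replace $f$ by $Tf$ on $\mathcal C$.
> 4. Answer a query $q$ with $Tf(q)$.

Monotonicity and contraction give $\hat d^+\le f\le\hat d^++\gamma^EU$ after step 3. So if $\mathcal C$ is $\varepsilon$-sufficient, every answer lies in $[d(q),\,d(q)+\varepsilon+\gamma^EU]$. Step 3 performs at most $Eun$ pair backups. Enlarging $\mathcal C$ can only lower $\hat d^+$, so the guarantee survives the addition of pairs retrieved by an index.

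## 4 Guarantees

**Assumption 1 (Diffuse transitions).** The MDP is *$K$-diffuse*: $P(y|x,a)\le K/n$ for all $x,a,y$.

The assumption imposes no geometry on the states and no relation between different rows of the kernel. In the next four statements, $\gamma\in(0,1)$, $K>1$ and $|\mathcal A|\ge1$ are fixed, and $o(1)$ refers to the accuracy parameter tending to zero.

**Theorem 1 (Regularity lemma for bisimulation metrics).** *Let $N(\delta)$ be the least $N$ such that the states of every $K$-diffuse MDP can be partitioned into at most $N$ cells of $d$-diameter at most $\delta$. Then*
$$\log^*N(\delta)=(2+o(1))\,\ell(\delta).$$

*Proof in Appendices A and C.*

Call $\mathcal C$ *$\zeta$-joining* if it contains a pair between any two disjoint sets of at least $\zeta n$ states each.

**Theorem 2 (Linear oblivious coverage).** *There is $\zeta=\zeta(\varepsilon)>0$, independent of $n$, with $\log^*(1/\zeta)\le(2+o(1))\ell(\varepsilon)$, such that every $\zeta$-joining set is $\varepsilon$-sufficient for every $K$-diffuse MDP on $\mathcal S$. For $u=\lceil2/\zeta^2\rceil$, the set drawn by Algorithm 1 is $\zeta$-joining with probability at least $1-2^{-n}$.*

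*Proof in Appendix B.* The algorithm never computes the partition of Theorem 1. One might therefore hope that the tower is an artifact of the proof, or that well-chosen pairs avoid it. The next theorem rules out both.

**Theorem 3 (The tower is unavoidable).** *There is $v(\varepsilon)$ with $\log^*v(\varepsilon)\ge(2-o(1))\ell(\varepsilon)$ such that the following holds for all small $\varepsilon$ and all $n\ge n_0(\varepsilon)$. Some $K$-diffuse MDP with $n$ states and one action has a pair $q$ such that every set that is $\varepsilon$-sufficient at $q$ has more than $v(\varepsilon)n$ pairs.*

*Proof in Appendix C.* Duplicating the action changes nothing, so Theorems 2 and 3 combine as follows.

**Corollary 4 (Exact height of the coverage).** *Let $u^\star(\varepsilon)=\limsup_{n\to\infty}\frac1n\max_M\operatorname{cov}_\varepsilon(M)$, where $M$ ranges over $K$-diffuse MDPs with $n$ states and $|\mathcal A|$ actions. Then*
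$$\log^*u^\star(\varepsilon)=(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

### 4.1 Unrestricted Action Sets and the Lower Arm

With many actions, the metric need not have a partition of bounded size. Sparse coverage still exists, for a different reason. Let $\operatorname{rs}(n,r)$ be the largest $t$ such that some bipartite graph with $n$ vertices per side has its edges partitioned into $t$ induced matchings of size $r$.

**Theorem 5 (Coverage and induced matchings).** *Let $K>1$ and $0<\varepsilon<\gamma/4$.*

*(i) Put $J=\lceil2U^2/\varepsilon\rceil$ and $r=\lceil n/(KJ^2)\rceil$. Every $K$-diffuse MDP $M$ with $n$ states satisfies*
$$\operatorname{cov}_\varepsilon(M)=O\big(J\ln(KJ)\cdot r\cdot\operatorname{rs}(n,\lceil r/2\rceil)\big),$$
*with an absolute implied constant.*

*(ii) For every integer $r$ with $4\varepsilon n/(\gamma(K-1))<r\le\lfloor n/2\rfloor-1$, some $K$-diffuse MDP with $n$ states has a pair at which every $\varepsilon$-sufficient set has more than $\frac r2\operatorname{rs}(\lfloor n/2\rfloor-1,r)$ pairs.*

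**Corollary 6 (The Ruzsa–Szemerédi barrier).** *Fix $\gamma$ and $K>1$. Let $\operatorname{cov}_\varepsilon(n)$ be the maximum of $\operatorname{cov}_\varepsilon(M)$ over $K$-diffuse MDPs with $n$ states and any number of actions.*

*(a) For each $\beta\ge0$, we have $\operatorname{cov}_\varepsilon(n)=O_\varepsilon(n^{1+\beta})$ for all $\varepsilon>0$ if and only if $\operatorname{rs}(n,\lceil cn\rceil)=O_c(n^\beta)$ for all $c\in(0,1)$.*

*(b) For every sufficiently small fixed $\varepsilon$, we have $\operatorname{cov}_\varepsilon(n)\ge n^{1+\Omega(1/\log\log n)}$ and $\operatorname{cov}_\varepsilon(n)=o(n^2)$.*

*Proofs in Appendix D.* The freedom to reroute harms the lower arm, because its frozen pairs are the cheap ones.

**Proposition 7 (The lower arm stalls).** *For every $K$-diffuse MDP, every $\mathcal C$ and every integer $k\ge1$,*
$$T\hat d^-\le Td_R+\frac2k+UKk^{|\mathcal A|}\frac{\sqrt{2|\mathcal C|}}{n}.$$
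*In particular, if $K,\gamma,|\mathcal A|$ are fixed and $|\mathcal C|=o(n^2)$, then $\hat d^-\le Td_R+o(1)$ uniformly as $n\to\infty$.*

*Proof in Appendix E.*

## 5 Discussion

**Where the constant 2 comes from.** Each refinement of the partition costs one exponential. It multiplies the typical cell radius by roughly the square root of the information it reveals about the next state. A $K$-diffuse transition has only $\ln K$ nats to reveal. The slowest decay spreads this evenly over $h$ refinements and leaves a radius of $h^{-h/2+o(h)}$. The discount contributes only a factor $e^{O(h)}$. The majority function attains this rate: conditioning on it only doubles a density, yet it biases each of $h$ signs by order $h^{-1/2}$.

**Accuracy and certified width.** Theorem 2 is consistent with the oblivious lower bound of Shihab and Mondal. That bound concerns a pair that is never evaluated, whereas Algorithm 1 evaluates the queried pair once. Proposition 7 has a consequence for their stopping rule. On a diffuse MDP where $d$ differs appreciably from $Td_R$, the upper arm becomes accurate after linear coverage, while the gap between the arms stays open until coverage is quadratic.

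**Scope of the results.** We count pairs, not running time. A diffuse kernel has at least $n^2/K$ nonzero entries, and a backup is no longer a constant-time operation. The tower makes Theorem 2 a structural statement rather than a practical choice of $u$. Theorems 3 and 5(ii) are lower bounds for the upper arm, not for arbitrary algorithms. The lower bound in Theorem 1 is a property of the metric itself.

## 6 Conclusion

Under diffuse transitions with a fixed number of actions, the upper arm needs only linearly many pairs. Uniform exploration achieves the optimal tower height $(2+o(1))\ell(\varepsilon)$, and no retrieval rule lowers that height in the worst case. Without a bound on the number of actions, determining the exponent of the coverage is equivalent to determining that of Ruzsa–Szemerédi graphs with linear-size matchings.

# Technical Appendix

## A Proof of the Upper Bound in Theorem 1

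**Setup.** Expectations, norms and inner products refer to the uniform distribution $\lambda$ on $\mathcal S$. We identify a measure with its density. Thus $p_{x,a}=nP(\cdot|x,a)$ satisfies $0\le p_{x,a}\le K$ and $\|p_{x,a}\|_2\le\sqrt K$.

Fix $\eta\in(0,1)$ and let $\mathcal P_0=\{\mathcal S\}$. Given $\mathcal P_j$ with $N_j$ cells, obtain $\mathcal P_{j+1}$ by splitting its cells according to the integers
$$\lfloor R(x,a)/\eta\rfloor,\qquad\lfloor N_jP(C|x,a)/\eta\rfloor\qquad(a\in\mathcal A,\ C\in\mathcal P_j).$$
Let $\mathbb E_j$ denote averaging over the cells of $\mathcal P_j$. If $x,x'$ share a cell of $\mathcal P_{j+1}$, then for every $a$,
$$|R(x,a)-R(x',a)|\le\eta,\qquad\|\mathbb E_jp_{x,a}-\mathbb E_jp_{x',a}\|_1\le\eta. \tag{2}$$

We have $N_{j+1}\le N_j(1+N_j/\eta)^{|\mathcal A|(N_j+1)}$. For $z_j=4|\mathcal A|N_j/\eta\ge4$, this gives $z_{j+1}\le z_j^{z_j}$, and hence $z_{j+1}^3\le2^{z_j^3}$. Therefore
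$$\log^*N_j\le j+\log^*\big((4|\mathcal A|/\eta)^3\big). \tag{3}$$

**The information budget.** Define
$$g_j(x)^2=\sum_a\mathrm{KL}\big(\mathbb E_{j+1}p_{x,a}\,\big\|\,\mathbb E_jp_{x,a}\big),\qquad\theta_j=\|g_j\|_2.$$
For a density $p\le K$, the quantity $H_j=\mathbb E[(\mathbb E_jp)\ln(\mathbb E_jp)]$ lies in $[0,\ln K]$, and $\mathrm{KL}(\mathbb E_{j+1}p\|\mathbb E_jp)=H_{j+1}-H_j$. Telescoping gives
$$\sum_j\theta_j^2\le|\mathcal A|\ln K. \tag{4}$$

Let $\varphi_j(x)$ be the average distance from $x$ to the states of its $\mathcal P_j$-cell, and put $\omega_j=\|\varphi_j\|_2\le U$. Averaging the triangle inequality gives $d(y,y')\le\varphi_j(y)+\varphi_j(y')$ within a cell.

Suppose $\alpha,\alpha'$ are measures of equal mass with $\|\mathbb E_j\alpha-\mathbb E_j\alpha'\|_1\le\eta$. All but at most $\eta$ of their mass can be coupled within cells of $\mathcal P_j$. Hence they have a coupling of $d$-cost at most
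$$\langle\alpha+\alpha',\varphi_j\rangle+\eta U. \tag{5}$$

**Lemma 8 (One refinement).** $\ \omega_{j+1}\le16KU\theta_j\,\omega_j+6U^2\sqrt{K\eta}$.

*Proof.* Let $x,x'$ share a cell of $\mathcal P_{j+1}$, and fix an action. Write $p,p'$ for their transition densities, and put $\bar p=\mathbb E_{j+1}p$ and $\bar p'=\mathbb E_{j+1}p'$. With $0/0=0$, set
$$\alpha=p\,\frac{(\bar p-\bar p')_+}{\bar p},\qquad\alpha'=p'\,\frac{(\bar p'-\bar p)_+}{\bar p'}.$$
The nonnegative measures $p-\alpha$ and $p'-\alpha'$ both have conditional expectation $\min(\bar p,\bar p')$ on $\mathcal P_{j+1}$. So they have a coupling $\pi$ supported on pairs that share a cell of $\mathcal P_{j+1}$. Also $\mathbb E_j(\alpha-\alpha')=\mathbb E_j(p-p')$, so (5) applies to $\alpha,\alpha'$.

Since $p\le K$,
$$\|\alpha\|_2^2\le K\,\mathbb E\frac{(\bar p-\bar p')_+^2}{\bar p}\le4K\big\|\sqrt{\bar p}-\sqrt{\bar p'}\big\|_2^2,$$
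and likewise for $\alpha'$. The squared Hellinger distance $\|\sqrt\mu-\sqrt\nu\|_2^2$ is at most both $\mathrm{KL}(\mu\|\nu)$ and $\|\mu-\nu\|_1$. Passing through $\mathbb E_jp$ and $\mathbb E_jp'$ and using (2), we get
$$\big\|\sqrt{\bar p}-\sqrt{\bar p'}\big\|_2\le g_j(x)+g_j(x')+\sqrt\eta.$$

Put $c=4\sqrt K\omega_j$ and $b=6U\sqrt{K\eta}$, so that $\eta+\eta U+c\sqrt\eta\le b$. Take the action that attains the maximum in $d=Td$. Then (2), (5) and Cauchy–Schwarz give
$$d(x,x')\le b+c\,\big(g_j(x)+g_j(x')\big)+\gamma\int d\,\mathrm d\pi. \tag{6}$$

Let $e\ge0$ be the least number such that $d(y,y')\le e+c(g_j(y)+g_j(y'))$ whenever $y,y'$ share a cell of $\mathcal P_{j+1}$. The marginals of $\pi$ are dominated by $p$ and $p'$, so
$$\int d\,\mathrm d\pi\le e+c\langle p+p',g_j\rangle\le e+2c\sqrt K\theta_j.$$
By (6) and the minimality of $e$, we have $e\le b+\gamma(e+2c\sqrt K\theta_j)$. Thus $e\le U(b+2c\sqrt K\theta_j)$.

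Finally, $\varphi_{j+1}\le e+c(g_j+\mathbb E_{j+1}g_j)$. Hence
$$\omega_{j+1}\le e+2c\theta_j\le Ub+4cU\sqrt K\theta_j,$$
which is the claim. ∎

**Iterating.** Let $B=(16KU)^2|\mathcal A|\ln K$. By (4) and the AM–GM inequality, the product of the factors $16KU\theta_j$ over any $k$ distinct indices is at most $(B/k)^{k/2}$. Unrolling Lemma 8 gives
$$\omega_h\le U(B/h)^{h/2}+6U^2\sqrt{K\eta}\,\Big(1+\sum_{k\ge1}(B/k)^{k/2}\Big).$$
The series converges, and its sum depends only on the fixed parameters.

Applying (2) and (5) to whole transition distributions shows that each cell of $\mathcal P_{h+1}$ has diameter at most $2\eta U+2\sqrt K\omega_h$. Let $h$ be the least positive integer with $(B/h)^{h/2}\le\delta/(4U\sqrt K)$. Then $h=(2+o(1))\ell(\delta)$. Take $\eta$ to be a sufficiently small constant multiple of $\delta^2$. The diameters are then at most $\delta$, and (3) gives
$$\log^*N_{h+1}\le h+O(\log^*(1/\delta))=(2+o(1))\ell(\delta).\qquad∎$$

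## B Proof of Theorem 2

View a set $G\subseteq\mathcal S\times\mathcal S$ as a bipartite graph on two copies of $\mathcal S$. A set $H$ *$r$-hits* $G$ if, whenever $G\cap(X\times Y)$ contains a matching of size $r$, it also contains an element of $H$. Let $\bar{\mathcal C}$ consist of the diagonal and both orientations of each covered pair.

**Lemma 9 (Rerouting).** *In a $K$-diffuse MDP, let $G_1,\dots,G_J$ partition $\mathcal S\times\mathcal S$ so that $d$ varies by at most $\delta$ on each part. If $\bar{\mathcal C}$ $r$-hits every $G_j$, then $\mathcal C$ is $U\eta$-sufficient, where $\eta=\delta+UJK(r-1)/n$.*

*Proof.* Let $g$ equal $d$ on $\bar{\mathcal C}$ and $U$ elsewhere. Take transition distributions $\mu,\nu$ and a $d$-optimal coupling $\pi$. Let $\pi_j$ be its restriction to $G_j$, with mass $|\pi_j|$ and marginals $\mu_j,\nu_j$.

Consider measures on $G_j\cap\bar{\mathcal C}$ whose marginals are dominated by $\mu_j$ and $\nu_j$. By max-flow min-cut, their largest mass is
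$$\min_{X,Y}\big[\mu_j(\mathcal S\setminus X)+\nu_j(\mathcal S\setminus Y)\big],$$
where $X\times Y$ ranges over rectangles disjoint from $G_j\cap\bar{\mathcal C}$.

For such a rectangle, $G_j\cap(X\times Y)$ has no matching of size $r$. By König's theorem it has a vertex cover of size at most $r-1$. Each vertex carries mass at most $K/n$, so $\pi_j(X\times Y)\le K(r-1)/n$. The minimum is therefore at least $|\pi_j|-K(r-1)/n$.

Add the maximizing measures over $j$, and complete the sum arbitrarily to a coupling of $\mu$ and $\nu$. The rerouted mass has $g$-cost at most $W^d(\mu,\nu)+\delta$. The completion has mass at most $JK(r-1)/n$. Thus $W^g(\mu,\nu)\le W^d(\mu,\nu)+\eta$, and $Tg\le d+\gamma\eta$.

Let $e=\max(\hat d^+-g)\ge0$. Then $T\hat d^+\le d+\gamma(\eta+e)$ everywhere. Off $\mathcal C$ we have $\hat d^+=g$, and on $\mathcal C$ we have $\hat d^+-g=T\hat d^+-d$. Hence $e\le\gamma(\eta+e)$, which gives $\gamma(\eta+e)\le U\eta$. ∎

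**Sufficiency.** Put $\delta=\varepsilon/(3U)$, $N=N(\delta)$ and $\zeta=\delta/(UKN^2)$. Appendix A gives the stated bound on $\log^*(1/\zeta)$.

Given an MDP, take a partition into at most $N$ cells of diameter at most $\delta$. Use the products $C\times C'$ of cells as the parts. There are at most $N^2$ of them, and $d$ varies by at most $2\delta$ on each.

Let $r=\lceil\zeta n\rceil$. If $(X\cap C)\times(Y\cap C')$ contains a matching of size $r$, both factors have at least $\zeta n$ states. If they intersect, the product contains a diagonal pair. Otherwise it contains a pair of any $\zeta$-joining set. Lemma 9 now bounds the error by $U(2\delta+UN^2K\zeta)=\varepsilon$.

**Sampling.** Fix disjoint sets $X,Y$ of at least $\zeta n$ states each. The probability that no state of $X$ draws a partner in $Y$ is at most $(1-\zeta)^{u\zeta n}\le e^{-2n}$. There are at most $3^n$ choices of $(X,Y)$, and $3^ne^{-2n}\le2^{-n}$. ∎

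## C Proof of Theorem 3 and the Lower Bound in Theorem 1

Put $\tau=\min\{(K-1)/12,\,1/3\}$ and $\gamma_0=\gamma\tau$. We first build a Markov chain on *types* with discount $\gamma_0$, so all its distances are at most $3/2$. We then expand it to $n$ states with discount $\gamma$. Throughout, $h$ is a large odd integer.

**The majority chain.** Let $m_j=32\operatorname{tow}(j+2)$. Then $m_0=128$ and $m_{j+1}\le e^{m_j/16}$.

A greedy choice and Hoeffding's inequality give at least $e^{m_j/16}$ sign vectors of length $m_j/2$, any two of which differ in at least a quarter of their positions. Append to each vector its negative. This gives balanced functions
$$\sigma^j_i:[m_j]\to\{\pm1\},\qquad i\in[m_{j+1}],$$
with the same relative distance.

The first layer of types is $X=[m_0]\times\dots\times[m_h]$. A type $x$ has reward $x_0/512\le1/4$. It moves to a uniform element of
$$\Big\{y\in X:\ \sum_{j=0}^{h-1}\sigma^j_{x_{j+1}}(y_j)>0\Big\}.$$
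For uniform $y\in X$, the $h$ signs are independent and unbiased. So this set is exactly half of $X$.

**Lemma 10 (Separation).** *If $x_j\ne x'_j$, then $d(x,x')\ge\Delta_j:=\frac1{512}\big(\frac{\gamma_0}{4\sqrt{2h}}\big)^j$.*

*Proof.* The rewards give the case $j=0$. For $j<h$, coordinate $j$ of the successor of $x$ has distribution $(1+\theta\sigma^j_{x_{j+1}})/m_j$. Here
$$\theta=\binom{h-1}{(h-1)/2}2^{-(h-1)}\ge\frac1{\sqrt{2h}}$$
is the probability that the other signs sum to zero.

If $x_{j+1}\ne x'_{j+1}$, the two distributions of this coordinate are at total variation distance at least $\theta/4$. Every coupling of the successors then has $y_j\ne y'_j$ with probability at least $\theta/4$. By induction, $d(x,x')\ge\gamma_0(\theta/4)\Delta_j\ge\Delta_{j+1}$. ∎

**An almost equilateral layer.** Choose $m_h$ types with distinct last coordinates. Their distances lie in $[\Delta_h,3/2]$. Color each pair by $\lfloor\log_{1.1}(d/\Delta_h)\rfloor$, using $k=O(h\ln h)$ colors.

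By Ramsey's theorem, any $k$-coloring of the pairs of $k^{km}$ points has a monochromatic set of size $m$. Put $t=\operatorname{tow}(h-1)$ and $m=2\cdot4^t=2\operatorname{tow}(h)^2$. For large $h$ we have $k^{km}\le m_h$. So there are $m$ types whose distances all lie in $[\Delta,1.1\Delta]$, for some $\Delta\in[\Delta_h,3/2]$.

The layer $Z$ consists of new types that duplicate the rewards and transitions of these $m$ types, and hence their distances. Index $Z$ by $[4]^t\times\{0,1\}$.

**A cube layer.** Let $Q=\{0,1\}^t$, with reward $1/2$. A type $v\in Q$ moves to $(w,\bigoplus_{i:w_i=1}v_i)\in Z$, where $w\in[4]^t$ is uniform.

Types at Hamming distance $j$ have transitions at total variation distance $(1-2^{-j})/2$. On $Z$, transport cost lies between $\Delta$ and $1.1\Delta$ times total variation distance. With $D=\gamma_0\Delta\le1/2$, we obtain
$$\tfrac14D\le d(v,v')\le0.275D\quad(j=1),\qquad d(v,v')\ge\tfrac38D\quad(j\ge2). \tag{7}$$

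**The query.** Add types $b_0,b_1,\dots,b_t$ with reward $3/4$. The type $b_0$ moves uniformly to $Q$. For $i\ge1$, the type $b_i$ moves uniformly to $\{v\in Q:v_i=1\}$. Any two of these distributions are at total variation distance $1/2$, so
$$d(b_i,b_j)\ge0.125\,\gamma_0D\qquad(0\le i<j\le t). \tag{8}$$
The coupling that sets coordinate $i$ to one gives $d(b_0,b_i)\le0.1375\,\gamma_0D$.

Finally, add types $s,s'$ with reward $1$. The type $s$ moves to $b_0$, and $s'$ moves uniformly to $\{b_1,\dots,b_t\}$. Then
$$d(s,s')\le0.1375\,\gamma_0^2D. \tag{9}$$

**Expansion to $n$ states.** Every transition is uniform on at least half of one of the five sets $X$, $Z$, $Q$, $\{b_0\}$ and $\{b_1,\dots,b_t\}$. Give $s$ and $s'$ one state each. Give each type in each of these sets $Y$ at least $n/(6|Y|)$ copies, using $n$ states in total. This is possible for all large $n$. Copies inherit the reward of their type.

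Let $P^0$ draw the next type and then a uniform copy of it, so that $P^0\le12/n$. The final kernel is $P=(1-\tau)\lambda+\tau P^0$, which is $K$-diffuse.

For any pseudometric $g$, Kantorovich–Rubinstein duality gives
$$W^g\big((1-\tau)\lambda+\tau\mu,\ (1-\tau)\lambda+\tau\nu\big)=\tau\,W^g(\mu,\nu). \tag{10}$$
The type metric, pulled back to the states, is therefore a fixed point of $T$ at discount $\gamma$. So it is the bisimulation metric of the expanded chain.

In particular, $N(\delta)\ge m_h$ whenever $\delta<\Delta_h$. Since $\ln(1/\Delta_h)=(\frac12+o(1))h\ln h$, this proves the lower bound in Theorem 1.

**Each direction needs its own pairs.** Put $\xi=\tau/(10K)$ and suppose $|\mathcal C|\le\xi tn/2$. Write $f=\hat d^+$, so that $f\ge Tf\ge d$ by (1).

Let $\mathcal C_i$ be the set of covered pairs whose types lie in $Q$ and differ exactly in coordinate $i$. These sets are disjoint. Call $i$ *poor* if $|\mathcal C_i|\le\xi n$. At least half of the directions are poor.

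Fix a poor $i$. Let $\phi$ equal $\frac38D$ on copies of types $v\in Q$ with $v_i=1$, and zero elsewhere. Suppose $\phi(y')>\phi(y)$. There are four cases.

- If the type of $y$ is outside $Q$, the rewards give $f(y,y')\ge\frac14\ge\frac38D$.
- If the two types are at Hamming distance at least two, (7) gives $f(y,y')\ge\frac38D$.
- If they are neighbors and the pair is uncovered, then $f(y,y')=U\ge\frac38D$.
- Otherwise $\{y,y'\}\in\mathcal C_i$, and $f(y,y')\ge\frac14D$.

So $f(y,y')\ge\phi(y')-\phi(y)$ for all but at most $\xi n$ ordered pairs, and on those the inequality fails by at most $D/8$. A coupling of transition distributions puts mass at most $K/n$ on each ordered pair. Hence, for any copies $x$ of $b_0$ and $x'$ of $b_i$,
$$f(x,x')\ge Tf(x,x')\ge\gamma\Big(\tau\cdot\frac12\cdot\frac{3D}8-K\xi\cdot\frac D8\Big)=0.175\,\gamma_0D. \tag{11}$$

**The error at the query.** Let $\psi$ equal $0.175\gamma_0D$ on copies of $b_i$ with $i$ poor. Let it equal $0.125\gamma_0D$ on copies of the other $b_i$ with $i\ge1$, and zero elsewhere.

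Then $\psi(y')-\psi(y)\le f(y,y')$ for all states. Among copies of $b_0,\dots,b_t$ this follows from (8) and (11). Between these and all other states it follows from the reward gap of $1/4$. Integrating against any coupling gives
$$Tf(s,s')\ge\gamma\tau\cdot\frac{0.175+0.125}{2}\,\gamma_0D=0.15\,\gamma_0^2D.$$
By (9), the error at $\{s,s'\}$ is at least $\gamma_0^2D/80\ge\gamma_0^3\Delta_h/80=:\varepsilon_h$.

Given a small $\varepsilon$, take the largest odd $h$ with $\varepsilon_h>\varepsilon$. Then $h=(2+o(1))\ell(\varepsilon)$, and Theorem 3 holds with $v(\varepsilon)=\xi\operatorname{tow}(h-1)/2$. ∎

## D Proof of Theorem 5 and Corollary 6

The following lemma is a version of the theorem of Goel, Kapralov and Khanna (2012). We include a proof to fix the parameters.

**Lemma 11 (Sparse hitting sets).** *For $1\le r\le n$, every bipartite graph $G$ with $n$ vertices per side is $r$-hit by a set of $O\big(r\ln(en/r)\operatorname{rs}(n,\lceil r/2\rceil)\big)$ of its edges.*

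*Proof.* We may assume that $G$ has a matching of size $r$. Put $t=\operatorname{rs}(n,\lceil r/2\rceil)+1$. For a matching $F$ of size $r$, let $[F]$ be the rectangle spanned by its endpoints.

We claim that independent samples $F,F'$ from any distribution on such matchings satisfy $\mathbb E|F'\cap[F]|\ge r/(8t)$. Suppose not, and draw $2t$ samples. Call an edge of $F_i$ bad if it lies in $[F_j]$ for some $j\ne i$. In some outcome there are fewer than $tr/2$ bad edges in total. At least $t$ of the matchings then keep $\lceil r/2\rceil$ good edges. These submatchings are disjoint and induced in their union, contradicting the choice of $t$.

By the minimax theorem, there is a random $F'$ with $\mathbb E|F'\cap[F]|\ge r/(8t)$ for every fixed $F$. Put $\Lambda=32t\ln(en/r)$. Keep each edge $q$ independently with probability $\min\{1,\Lambda\Pr[q\in F']\}$.

A given rectangle $[F]$ is missed with probability at most $e^{-\Lambda r/(8t)}=(en/r)^{-4r}$. There are at most $(en/r)^{2r}$ such rectangles, so all are hit with probability at least $1-e^{-2}$. With probability at least $1/2$, at most $2\Lambda r$ edges are kept. Both events hold in some outcome. ∎

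**Part (i).** Split $[0,U]$ into $J$ intervals of equal length, and partition $\mathcal S\times\mathcal S$ by the interval that contains $d$. Apply Lemma 11 to each part, and cover all the resulting off-diagonal pairs. Since $K(r-1)/n\le J^{-2}$, Lemma 9 bounds the error by $2U^2/J\le\varepsilon$. The size bound follows from $n/r\le KJ^2$.

**Part (ii).** Take a bipartite graph $G$ whose edges form $t=\operatorname{rs}(\lfloor n/2\rfloor-1,r)$ induced matchings $F_1,\dots,F_t$ of size $r$. Add an isolated vertex if necessary, so that its vertex set $V$ has size $n-2$. Let $X_i$ and $Y_i$ be the two sides of $F_i$. Let $g$ be the metric on $V$ that equals $1/2$ on edges and $1$ on other distinct pairs.

The states are $V\cup\{s,s'\}$. Put $\tau=\min\{1,(K-1)r/n\}$. There are two kinds of action.

- For each $z\in V$, an action pays $g(x,z)$ at $x\in V$ and $1$ at $s$ and $s'$. All its transitions are $\lambda$.
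- For each $i\in[t]$, an action pays zero everywhere. It sends $s$ to $(1-\tau)\lambda+\tau\operatorname{Unif}(X_i)$, sends $s'$ to $(1-\tau)\lambda+\tau\operatorname{Unif}(Y_i)$, and sends all other states to $\lambda$.

This MDP is $K$-diffuse. We have $d=g$ on $V$, and $d\ge1$ between $V$ and $\{s,s'\}$. Transport along $F_i$ gives $d(s,s')\le\gamma\tau/2$.

Given $\mathcal C$, let $g'$ equal $0$ on the diagonal and on $\{s,s'\}$, equal $1/2$ on covered edges of $G$, and equal $1$ elsewhere. This is a pseudometric, and $g'\le\hat d^+$.

The only edges of $G$ in $X_i\times Y_i$ are those of $F_i$. A coupling of the two uniform distributions puts mass at most $1/r$ on each. By (10),
$$T\hat d^+(s,s')\ge\gamma\tau\Big(1-\frac{|\mathcal C\cap F_i|}{2r}\Big).$$
If $|\mathcal C\cap F_i|\le r/2$ for some $i$, the error is at least $\gamma\tau/4>\varepsilon$. So a sufficient set contains more than half of each of the $t$ disjoint matchings. ∎

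**Proof of Corollary 6.** The function $\operatorname{rs}(n,r)$ is nonincreasing in $r$, and $\operatorname{cov}_\varepsilon$ is nonincreasing in $\varepsilon$. For fixed $\varepsilon$, Theorem 5(i) has $r=\Theta(n)$, which gives one direction of (a). For the other, apply Theorem 5(ii) with $2n+2$ states, $r=\lceil cn\rceil$, and $\varepsilon$ small in terms of $c$, $\gamma$ and $K$.

For (b) we use two published results. Fischer et al. (2002) construct $n$-vertex graphs that decompose into $n^{\Omega(1/\log\log n)}$ induced matchings of size $\Omega(n)$, and a bipartite double cover preserves these properties. Ruzsa and Szemerédi (1978) prove that $\operatorname{rs}(n,\lceil cn\rceil)=o(n)$ for each fixed $c>0$. Substituting these bounds into Theorem 5(ii) and (i), respectively, gives (b). ∎

## E Proof of Proposition 7

Partition the states by their reward vectors into at most $k^{|\mathcal A|}$ cells of $d_R$-diameter at most $1/k$. Take transition distributions $\mu,\nu$ and a $d_R$-optimal coupling.

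On each product of cells $C\times C'$ that has mass $w>0$, replace the coupling by
$$\pi(y,y')=w\,\frac{\mu(y)\nu(y')}{\mu(C)\nu(C')}.$$
The result is still a coupling of $\mu$ and $\nu$. Its $d_R$-cost is at most $W^{d_R}(\mu,\nu)+2/k$.

Since $\mu(C),\nu(C')\ge w$, each pair in this block has mass at most $K^2/(n^2w)$. If the block contains $m$ covered ordered pairs, their total mass is at most
$$\min\{w,\ mK^2/(n^2w)\}\le K\sqrt m/n.$$
By Cauchy–Schwarz over the at most $k^{2|\mathcal A|}$ blocks, $\pi$ puts mass at most $Kk^{|\mathcal A|}\sqrt{2|\mathcal C|}/n$ on covered pairs.

The lower arm equals $d_R$ off $\mathcal C$ and is at most $U$ on $\mathcal C$. Evaluating its cost under $\pi$ and maximizing over actions gives the stated inequality. The last claim follows from (1), by letting first $n\to\infty$ and then $k\to\infty$. ∎
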